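# A DERIVATIVE-FREE CONVERGENCE PROOF FOR REWEIGHTED SUM-PRODUCT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighted sum-product algorithms approximate the marginals of a graphical model by passing messages along its edges. Roosta and Wainwright gave an explicit coefficient $K$ for binary pairwise models such that the messages converge whenever $K<1$. The usual route to such a result is to differentiate the update, bound its Jacobian, and apply the mean value theorem. We give a proof that needs none of these steps. Its only estimate is a one-line, term-by-term comparison of two power series, after which the triangle inequality produces exactly the coefficient $K$. The same estimate, together with the expansion of one square, proves their theorem on homogeneous models, and extends it to arbitrary potentials and arbitrary initial messages.

**Index terms:** Markov random field; Ising model; reweighted sum-product algorithm; belief propagation; contraction.

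## 1. INTRODUCTION

Marginal probabilities of a graphical model are easy to compute on a tree and hard to compute in general. On graphs with cycles, the sum-product algorithm [1] is widely used to approximate them. Its messages may then oscillate, or reach a limit that depends on the initialization, so one wants checkable conditions that exclude both outcomes.

For the ordinary algorithm, Tatikonda and Jordan [2] obtained such conditions from the theory of Gibbs measures. Ihler, Fisher and Willsky [3] derived a nonlinear recursion for the error in a product of incoming messages, and analyzed it through its derivatives. Mooij and Kappen [4] computed the Jacobian of the update, maximized its entries, and bounded a norm or the spectral radius of the resulting matrix.

The *reweighted* algorithms [5] attach a weight to each edge. Roosta and Wainwright [6] gave the convergence criterion $K<1$ for this family, using a bound on partial derivatives whose proof they omit. Their journal paper with Sastry [7] works out the derivative, and later analyses of related algorithms [8, 9] also proceed through the Jacobian.

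Our contribution is a simpler proof of this criterion. It remains a contraction argument, but it has no derivative to compute or maximize, no mean value theorem, and no matrix. It uses only the power series of $\operatorname{artanh}$ and the contraction principle.

Three of its ingredients are known. The hyperbolic tangent form of the update is standard [4]. Measuring errors on products of incoming messages is an idea of [3]. The inequality in Lemma 3 is the symmetric $2\times2$ case of Birkhoff's contraction theorem [10]. It has been proved by differentiation [4, 7], and by first establishing a nonlinear bound and then using concavity [11, 12]. We have not seen the series argument that replaces those proofs here, although an observation this elementary may have been made before.

Section 2 fixes the model and the algorithm, and Section 3 states and proves the results. Section 4 gives two examples, which the proofs do not use, and Section 5 concludes.

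## 2. BACKGROUND

### 2.1. Graphical models

Let $G=(V,E)$ be a finite undirected graph with at least one edge. Write $N(t)$ for the set of neighbors of $t$, and $\vec E$ for the set of ordered pairs of adjacent vertices. As in the convergence analysis of [6], the variables are binary and each potential is given by one real number:

$$
p(x;\theta)\;\propto\;\exp\Big\{\sum_{s\in V}\theta_sx_s+\sum_{\{s,t\}\in E}\theta_{st}x_sx_t\Big\},\qquad x\in\{-1,1\}^V. \tag{1}
$$

Every strictly positive binary pairwise Markov random field has this form. The parameters $\theta_s$ and $\theta_{st}=\theta_{ts}$ may have either sign.

### 2.2. Reweighted sum-product message-passing

Fix weights $\rho_{st}=\rho_{ts}\in(0,1]$. Each $(t,s)\in\vec E$ carries a message $M_{ts}$, which is a positive function on $\{-1,1\}$ defined up to a constant factor. All messages are updated in parallel by

$$
M_{ts}(x)\;\leftarrow\;\sum_{y=\pm1}\exp\Big(\frac{\theta_{st}}{\rho_{st}}xy+\theta_ty\Big)\,
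\frac{\prod_{u\in N(t)\setminus s}M_{ut}(y)^{\rho_{ut}}}{M_{st}(y)^{1-\rho_{st}}}. \tag{2}
$$

Unit weights give the ordinary sum-product algorithm. (Equation (2) of [6] misprints the exponent in the denominator as $\rho_{st}$. The analysis there uses $1-\rho_{st}$, as does [5].)

We write $M_{ts}(x)\propto e^{z_{ts}x}$, so that the messages are described by a vector $z\in\mathbb R^{\vec E}$. Its value after $m$ updates is denoted $z^m$.

## 3. CONVERGENCE ANALYSIS

We use the contraction principle in the following form [13]. If a map $T$ of a finite-dimensional normed space into itself satisfies $\|T(p)-T(q)\|\le c\|p-q\|$ for all $p,q$ and some $c<1$, then it has a unique fixed point $p^*$, and $\|T^m(p)-p^*\|\le c^m\|p-p^*\|$ for all $p$.

### 3.1. Statement of main results

Put $\lambda_{st}=\tanh(\theta_{st}/\rho_{st})$, and define

$$
K=K(G;\theta;\rho):=\max_{(t,s)\in\vec E}\Big\{\sum_{u\in N(t)\setminus s}\rho_{ut}|\lambda_{ut}|+(1-\rho_{st})|\lambda_{st}|\Big\}. \tag{3}
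$$

For nonnegative couplings, this is exactly the coefficient in equation (4) of [6]. The absolute values are not printed there, but they are necessary for negative couplings (see Section 4).

**Theorem 1** (Roosta and Wainwright [6]). *If $K<1$, then the updates (2) have a unique fixed point $z^*$, and they converge to it from every initialization. Moreover, $\|z^{m+1}-z^*\|_\infty\le CK^m$ for a constant $C$ independent of $m$.*

The second result places no restriction on the potentials.

**Theorem 2.** *Suppose that $\sum_{u\in N(t)}\rho_{ut}\le2$ for every vertex $t$. Then, for every $\theta$, the updates (2) have a unique fixed point, and they converge to it geometrically from every initialization.*

For a homogeneous model on a $d$-regular graph with common weight $\rho$, the hypothesis reads $\rho d-1\le1$, and we obtain Theorem 2 of [6]. The argument given there follows only initializations in which all messages are equal, and it omits the proof of the boundary case $\rho d=2$.

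### 3.2. Proof of Theorem 1

We first split the update into a node step and an edge step. Define $H:\mathbb R^{\vec E}\to\mathbb R^{\vec E}$ by

$$
H_{ts}(z)=\theta_t+\sum_{u\in N(t)\setminus s}\rho_{ut}z_{ut}-(1-\rho_{st})z_{st}, \tag{4}
$$

and call $h=H(z)$ the vector of *fields*. The summand in (2) is proportional to $e^{\theta_{st}xy/\rho_{st}}\,e^{h_{ts}y}$. Since $e^{c\sigma}=(1+\sigma\tanh c)\cosh c$ for $\sigma=\pm1$, the new message is proportional to

$$
\sum_{y=\pm1}(1+\lambda_{st}xy)(1+y\tanh h_{ts})=2\,(1+x\lambda_{st}\tanh h_{ts}).
$$

The update is therefore $z\mapsto\Phi(H(z))$, where

$$
\Phi_{ts}(h)=\operatorname{artanh}(\lambda_{st}\tanh h_{ts}). \tag{5}
$$

**Lemma 3.** *If $|\lambda|\le1$ and $p,q\in\mathbb R$, then*

$$
\big|\operatorname{artanh}(\lambda\tanh p)-\operatorname{artanh}(\lambda\tanh q)\big|\le|\lambda|\,|p-q|.
$$

*Proof.* Assume $p\ge q$, and put $a=\tanh p$ and $b=\tanh q$, so that $a^k\ge b^k$ for every odd $k\ge1$. Since $\operatorname{artanh}w=\sum_{k\text{ odd}}w^k/k$ for $|w|<1$, the left side equals

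$$
\Big|\sum_{k\text{ odd}}\lambda^k\,\frac{a^k-b^k}{k}\Big|\;\le\;|\lambda|\sum_{k\text{ odd}}\frac{a^k-b^k}{k}\;=\;|\lambda|\,(p-q).\qquad\square
$$

The fields $h^m=H(z^m)$ evolve under the map $T=H\circ\Phi$. By (4), Lemma 3 and the triangle inequality, any two vectors $h,g$ satisfy

$$
\begin{aligned}
|T_{ts}(h)-T_{ts}(g)|
&\le\sum_{u\in N(t)\setminus s}\rho_{ut}|\lambda_{ut}|\,|h_{ut}-g_{ut}|+(1-\rho_{st})|\lambda_{st}|\,|h_{st}-g_{st}|\\
&\le K\,\|h-g\|_\infty .
\end{aligned}
$$

So $T$ is a contraction, with fixed point $h^*$. The vector $z^*=\Phi(h^*)$ satisfies $H(z^*)=h^*$, and hence is fixed by the update. By Lemma 3 again,

$$
\|z^{m+1}-z^*\|_\infty=\|\Phi(h^m)-\Phi(h^*)\|_\infty\le\|h^m-h^*\|_\infty\le K^m\|h^0-h^*\|_\infty .
$$

Every trajectory thus converges to $z^*$, which also excludes any other fixed point. This proves Theorem 1. $\square$

### 3.3. Proof of Theorem 2

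We keep the maps $H$ and $\Phi$, and use the norm given by $\|z\|_\rho^2=\sum_{(t,s)\in\vec E}\rho_{st}z_{ts}^2$. For two message vectors $z,z'$, put $\Delta=z-z'$ and $S_t=\sum_{u\in N(t)}\rho_{ut}\Delta_{ut}$. By (4), we have $H_{ts}(z)-H_{ts}(z')=S_t-\Delta_{st}$. Expanding the square gives

$$
\sum_{s\in N(t)}\rho_{st}(S_t-\Delta_{st})^2=\Big(\sum_{s\in N(t)}\rho_{st}-2\Big)S_t^2+\sum_{s\in N(t)}\rho_{st}\Delta_{st}^2. \tag{6}
$$

The first term on the right is nonpositive by hypothesis. Summing over $t$ yields $\|H(z)-H(z')\|_\rho\le\|z-z'\|_\rho$. With $L=\max_{(t,s)\in\vec E}|\lambda_{st}|<1$, Lemma 3 now gives

$$
\|\Phi(H(z))-\Phi(H(z'))\|_\rho\le L\,\|z-z'\|_\rho ,
$$

and the contraction principle completes the proof. $\square$

When the weights at $t$ sum to $2$, identity (6) is the familiar fact that reflection about a mean is an isometry, used for instance by Grover [14]. The threshold $\rho d=2$ also arises in the eigenvalue analysis of Lindberg, Hendrickx and Wymeersch [15], who study the linear updates produced by equality constraints.

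## 4. EXAMPLES

Two exact calculations explain the form of Theorem 1 and of its proof. In both, all weights equal $1$ and all node potentials vanish.

*The absolute values and the threshold.* Take a $3$-regular graph with $\lambda_{st}=-L$ on every edge, where $1/2<L<1$, so that $K=2L$. If $\tanh z_{ts}=a$ on every directed edge, one update replaces $a$ by $-2La/(1+a^2)$. Starting from $a=\sqrt{2L-1}$, this value alternates between $a$ and $-a$ forever. Without absolute values, (3) would equal $-2L<1$, so they cannot be dropped. Letting $L$ decrease to $1/2$ shows that the threshold $1$ in Theorem 1 cannot be raised.

*Why the proof follows the fields.* Take a star with center $t$ and leaves $s,u,v$, and let $\lambda_{st}=0.8$ and $\lambda_{ut}=\lambda_{vt}=0.1$. Then $K=0.9$ and $z^*=0$. If all coordinates of $z^0$ equal a small $\varepsilon>0$, then

$$
z^1_{ts}=\operatorname{artanh}(0.8\tanh2\varepsilon)=1.6\,\varepsilon+O(\varepsilon^3).
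$$

So $K<1$ does not make the message map $\Phi\circ H$ a contraction in $\ell_\infty$, although the argument in [6] asserts this. Lemma 3 of that paper assigns the factor $\lambda_{ut}$ to the influence of $z_{ut}$ on $z_{ts}$, whereas the correct factor is $\lambda_{st}$. For the field map $H\circ\Phi$, the factor is indeed $\lambda_{ut}$. This is why the coefficient (3) appears directly in Section 3.2.

## 5. CONCLUSION

A reweighted sum-product update consists of an affine step at the nodes and a scalar step along the edges. The scalar step multiplies the $k$th term of the $\operatorname{artanh}$ series by $\lambda^k$, and so multiplies distances by at most $|\lambda|$. Combining this fact with the triangle inequality proves the Roosta–Wainwright criterion, including uniqueness of the fixed point and the geometric rate $K$. Combining it with the expansion of a square proves convergence for all potentials whenever the weights at each vertex sum to at most $2$.
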